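# Distributed Optimal Variational GNE Seeking With Linear Convergence in Merely Monotone Subanalytic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers minimizing a smooth, separable and merely convex function over the variational generalized Nash equilibria (v-GNEs) of a merely monotone game. The game has compact local sets, a smooth coupling in the costs, and smooth convex shared constraints with a Slater point. A distributed algorithm is designed in which each agent communicates only with its neighbors, runs an anchored proximal-gradient iteration, and extrapolates its own iterates with data-independent weights. Its output always approaches the set of optimal v-GNEs. If the data are subanalytic (for example semialgebraic or real analytic), the output converges to a single optimal v-GNE, and for almost every initialization it does so R-linearly in the number of communication rounds. No strong monotonicity, strong convexity, error bound or knowledge of problem constants is required, although the rate depends on the instance. In contrast, the errors of the hybrid steepest descent method are not even summable unless the optimal v-GNE minimizes the selection function globally.**

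***Index Terms*—Distributed algorithms, equilibrium selection, generalized Nash equilibrium (GNE), linear convergence, merely monotone games, Richardson extrapolation.**

## I. Introduction

Generalized games describe self-interested agents whose costs and feasible decisions both depend on what the others do, as in energy markets and congested networks [2]. A merely monotone game may have a continuum of variational generalized Nash equilibria (v-GNEs). It is then natural to ask the agents to reach one that is best for a system-level evaluation function.

He and Wang [1] address this problem for symmetric linearly coupled costs and affine shared constraints. They combine a preconditioned proximal point operator with the hybrid steepest descent method (HSDM) [4]. Their main result, Theorem 1 of [1], states that the distance to the optimal set tends to zero. It provides neither a rate nor a limit point, and each agent must observe all strategies that enter its cost. Benenati, Ananduta and Grammatico [3] prove convergence to the optimal set for general monotone games under the same information pattern.

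Rates have been obtained mostly for centralized iterative regularization [5]–[8], and they are in general polynomial. Samadi and Yousefian [6] bound the gap functions of both levels by $O(k^{-1/2})$. They reach a linear rate when the upper level is strongly monotone, the lower level is weakly sharp of order one, and the regularization is below a threshold. Boţ, Chenchene and Hulett [7] prove convergence of the iterates and polynomial last-iterate rates under an Attouch–Czarnecki-type condition; see also [8]. Cutting-plane methods reduce gap functions geometrically [9], but need the whole pseudo-gradient at one site. Under partial-decision information, where agents must estimate the strategies of non-neighbors, strong monotonicity is usually assumed [10], [11]. The method of [12] avoids it, but reaches only the least-norm equilibrium, asymptotically. Optimal selection under this information pattern is posed as future work in [1].

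These results leave open whether a distributed method can select an optimal v-GNE at a linear rate when both levels are degenerate. The contributions of this paper are as follows.

1) For subanalytic games satisfying Assumptions 1–4 below, and for almost every initialization, we prove R-linear convergence to one optimal v-GNE and its multiplier (Theorems 1 and 2). The game is merely monotone, the evaluation function is merely convex, and the local costs may be nonsmooth. We know of no earlier distributed method with this guarantee.

2) The algorithm of Theorem 2 has no parameter to tune and uses only partial-decision information. Without subanalyticity it still approaches the optimal set from every initialization. It thus gives the guarantee of [1, Theorem 1] for a larger class, with nonsymmetric nonlinear couplings and nonlinear shared constraints.

3) We show that HSDM cannot converge linearly unless the optimal v-GNE minimizes the evaluation function globally (Proposition 1). We also show that, without subanalyticity, no method depending continuously on the data has any guaranteed rate (Proposition 2).

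Several ingredients are borrowed. Anchoring is due to Halpern [13]. Richardson extrapolation of regularized solutions is studied in [14], [15], and extrapolation of Puiseux series is used in homotopy continuation [16]. Puiseux expansions and definability of discounted fixed points go back to [17], [18]. Lemma 5 follows Neishtadt's iteration with Cauchy estimates on shrinking domains [19], and Section V uses a variant of Lepskii's adaptation principle [20]. The new step is to treat the anchor as an analytic parameter. This shows that a single trajectory of a nonsmooth iteration stays exponentially close to an analytic curve that ends at an optimal v-GNE.

Section II collects preliminaries, and Section III states the problem and the basic algorithm. Section IV analyzes that algorithm, and Section V removes its tuning parameters. Section VI proves the two negative results, and Section VII concludes.

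## II. Preliminary

### A. Notations

Norms are Euclidean, on both $\mathbb R^d$ and $\mathbb C^d$. The symbol $\mathrm{col}(\cdot)$ stacks vectors, $\otimes$ is the Kronecker product, $\mathrm D$ denotes a Jacobian, and $B(z,\rho)$ is a closed ball. For a closed convex set $C$, we write $\iota_C$, $N_C$ and $\mathrm{proj}_C$ for its indicator function, normal cone and projection.

### B. Operator Theory

An operator $\mathcal M$ is monotone if $\langle v-v',z-z'\rangle\ge0$ whenever $v\in\mathcal Mz$ and $v'\in\mathcal Mz'$. For a proper, convex and lower semicontinuous $\psi$, the relation $z=\mathrm{prox}_{\tau\psi}(v)$ is equivalent to $(v-z)/\tau\in\partial\psi(z)$. The proximal map is nonexpansive in $v$ and continuous in $\tau>0$ [21].

### C. Graph Theory

The agents $\mathcal I=\{1,\dots,N\}$ communicate over a graph with a nonnegative doubly stochastic matrix $W=[w_{ij}]$. For $i\ne j$, $w_{ij}>0$ only if $i$ receives from $j$. Let $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^T\|$. For $v=\mathrm{col}((v_i)_{i\in\mathcal I})$, put
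$$\bar v=\tfrac1N\textstyle\sum_iv_i,\qquad v_\perp=v-\mathbf 1\otimes\bar v,\qquad \hat v=(W\otimes I)v .$$
The vectors $\hat v$ and $v$ have the same mean, and
$$\|\hat v_\perp\|\le\sigma\|v_\perp\|,\qquad \|\hat v\|^2\le\|v\|^2-(1-\sigma^2)\|v_\perp\|^2. \tag{1}$$

### D. Subanalytic Geometry

A set is *globally subanalytic* if it can be built by finitely many unions, complements, products and coordinate projections from semialgebraic sets and graphs of real analytic functions restricted to compact boxes. A map is globally subanalytic if its graph is. We call a continuous map on $\mathbb R^d$ *subanalytic* if its restriction to each compact box is globally subanalytic. Three facts are used.

- **(S1)** Sets and maps defined by first-order formulas over globally subanalytic ones are globally subanalytic. This applies to derivatives and limits [22].
- **(S2)** A bounded globally subanalytic function on $(0,\alpha_0]$ has a limit at $0$ [22].
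- **(S3)** (Puiseux theorem with parameters [23]; see also [24, Section 1.8].) Let $U\subset\mathbb R^d$ be a bounded open box, and let $V:[0,\alpha_0]\times U\to\mathbb R^{d'}$ be continuous and globally subanalytic. Then there are an integer $p\ge1$ and a subanalytic set $E\subset U$ of dimension less than $d$ with the following property. For each $u\in U\setminus E$, the map $(t,u')\mapsto V(t^p,u')$, $t\ge0$, agrees near $(0,u)$ with a real analytic map defined on a full neighborhood of $(0,u)$.

## III. Game Formulation & Distributed Algorithm

### A. Game Formulation

Agent $i$ chooses $x_i\in\Theta_i\subset\mathbb R^{n_i}$. Let $x=\mathrm{col}((x_i)_{i\in\mathcal I})\in\mathbb R^n$ and $\Theta=\prod_i\Theta_i$. Given the other strategies, agent $i$ solves
$$\min_{x_i\in\Theta_i}\ \ell_i(x_i)+f_i(x)\quad\text{s.t.}\quad g(x):=\sum_{j\in\mathcal I}g_j(x_j)\le\mathbf 0_m. \tag{2}$$
Put $\psi_i=\ell_i+\iota_{\Theta_i}$, $\psi(x)=\sum_i\psi_i(x_i)$, $F_i=\nabla_{x_i}f_i$ and $F=\mathrm{col}((F_i)_{i\in\mathcal I})$.

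*Assumption 1:* Each $\Theta_i$ is nonempty, compact and convex, and each $\ell_i:\mathbb R^{n_i}\to\mathbb R$ is convex. The components of $g_i:\mathbb R^{n_i}\to\mathbb R^m$ are convex with locally Lipschitz gradients. Some $x^\circ\in\Theta$ satisfies $g(x^\circ)<\mathbf 0_m$.

*Assumption 2:* The map $F$ has a locally Lipschitz Jacobian on $\mathbb R^n$, and $\partial\psi+F$ is monotone.

*Definition 1:* A point $x^*$ is a v-GNE with multiplier $\lambda^*\in\mathbb R^m_{\ge0}$ if
$$\mathbf 0\in\partial\psi(x^*)+F(x^*)+\mathrm Dg(x^*)^T\lambda^*,\qquad g(x^*)\le\mathbf 0,\qquad\langle\lambda^*,g(x^*)\rangle=0. \tag{3}$$

By the Slater condition, (3) is equivalent to the usual variational inequality on $\Theta\cap\{g\le\mathbf 0\}$. The selection problem is
$$\min\ \phi(x)\quad\text{s.t. $x$ is a v-GNE}. \tag{4}$$

*Assumption 3:* The evaluation function is $\phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i$ is convex with a locally Lipschitz gradient.

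*Assumption 4:* $\sigma<1$.

The next assumption is used only for point convergence and for the rate.

*Assumption 5:* The sets $\Theta_i$ are globally subanalytic, and the maps $\ell_i,F_i,g_i,\phi_i$ are subanalytic.

*Remark 1:* The games of [1] correspond to $f_i=\langle\sum_{j\ne i}C_{ij}x_j,x_i\rangle$ and $g_i=A_ix_i-b_i$. They satisfy Assumptions 1–3, where we read the Slater condition of [1] as strict feasibility. Monotonicity is the standing premise of [1] and is used in its Lemma 3. The symmetry $C_{ij}=C_{ji}^T$ is not needed here. Assumption 4 holds on any connected undirected graph with Metropolis weights. Compared with [3], we require one more derivative of $F$ and a separable $\phi$.

*Remark 2:* Assumption 5 covers piecewise polynomial data, norms, polyhedral and semidefinite constraint sets, and all real analytic functions. It does not imply a Lipschitz error bound, as $\ell_i(x_i)=x_i^4$ shows.

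### B. Distributed Optimal Equilibrium Seeking

Agent $i$ knows only $\Theta_i,\ell_i,F_i,g_i,\phi_i$ and its row of $W$. Its state is $\varpi_i=\mathrm{col}(y_i,\lambda_i)\in\mathbb R^{n+m}$. Here $y_i=\mathrm{col}((y_{ij})_{j\in\mathcal I})$ estimates the strategy profile, with $y_{ii}$ the agent's own strategy, and $\lambda_i$ estimates the multiplier. With $\varpi=\mathrm{col}((\varpi_i)_{i\in\mathcal I})$, the target set is
$$\Omega^*=\{\mathbf 1\otimes\mathrm{col}(x^*,\lambda^*):\ x^*\text{ solves (4) and }(x^*,\lambda^*)\text{ satisfies (3)}\}.$$
Each agent fixes an initial state $u_i\in\mathbb R^n\times\mathbb R^m_{>0}$, called its *anchor*. Write $u=\mathrm{col}((u_i)_{i\in\mathcal I})\in\mathcal U:=(\mathbb R^n\times\mathbb R^m_{>0})^N$.

One *round* with parameter $\alpha\in(0,1)$ uses
$$\varepsilon=\alpha^{1/5},\qquad\tau=\varepsilon^3,\qquad\text{so that }\alpha=\tau\varepsilon^2 .$$
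Agent $i$ receives its neighbors' states, forms $\mathrm{col}(\hat y_i,\hat\lambda_i)=\sum_jw_{ij}\varpi_j$, sets $\hat x_i=\hat y_{ii}$, and computes
$$\begin{aligned}
x_i^+&=\mathrm{prox}_{\tau\psi_i}\Big(\hat x_i-\tau\big(F_i(\hat y_i)+\mathrm Dg_i(\hat x_i)^T\hat\lambda_i+\varepsilon\nabla\phi_i(\hat x_i)\big)\Big),\\
\lambda_i^+&=\mathrm{proj}_{\mathbb R^m_{\ge0}}\big(\hat\lambda_i+\tau g_i(\hat x_i)\big).
\end{aligned}\tag{5}$$
Let $y_i^+$ be $\hat y_i$ with its $i$th block replaced by $x_i^+$, and let $\varpi_i^+=\mathrm{col}(y_i^+,\lambda_i^+)$. The round ends with $\varpi_i\leftarrow(1-\alpha)\varpi_i^++\alpha u_i$. In stacked form, a round is
$$\varpi\leftarrow S_\alpha\varpi+\alpha u,\qquad S_\alpha\varpi:=(1-\alpha)\varpi^+. \tag{6}$$

---
**Algorithm 1** Extrapolated Optimal v-GNE Seeking

---
**Input:** integers $h\ge1$, $q\ge2$, $a\ge1$. Set $K=200hq$ and $\varpi^K=u$.

1: For $k=K,\dots,3K-1$, perform $\varpi^{k+1}=S_{\alpha_k}\varpi^k+\alpha_ku$ with $\alpha_k=200h/k$.

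2: Agent $i$ outputs $\tilde\varpi_i=\sum_{j=1}^h\beta_j\varpi_i^{k_j}$, where $k_j=2K+200qj$, $t_j=(K/k_j)^{1/a}$, and
$$\beta_j=(1-t_j^2)\prod_{l\ne j}\frac{t_l(1-t_lt_j)}{t_l-t_j}. \tag{7}$$

---

*Remark 3:* Algorithm 1 takes $400qh$ rounds. In each round an agent sends $n+m$ numbers to its neighbors and evaluates one proximal map. The weights $\beta_j$ do not depend on the game. Step 2 is a local running sum and needs no communication.

## IV. Algorithm Development & Convergence Analysis

Assumptions 1–4 hold throughout this section. Fix an integer $b$ with $\Theta\subset(-b,b)^n$, and set
$$U=\big((-b,b)^n\times(0,b)^m\big)^N,\qquad\mathcal D=\big([-b,b]^n\times\mathbb R_{\ge0}^m\big)^N .$$
The countably many boxes $U$ cover $\mathcal U$, so it suffices to consider $u\in U$. For such $u$, the map (6) is continuous and sends $\mathcal D$ into itself. The letter $c$ denotes positive constants that depend only on the data, $W$ and $b$.

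### A. Algorithm Development

We first show that, for small fixed $\alpha$, (6) contracts toward a point close to $\Omega^*$.

*Lemma 1:* For all $\alpha\in(0,1)$ and $u\in U$, the map (6) has a fixed point in $\mathcal D$. For all sufficiently small $\alpha$, uniformly in $u\in U$, each such fixed point satisfies
$$\|\varpi\|\le c,\qquad \|y_i-x^+\|+\|\hat y_i-x^+\|\le c\alpha\quad(i\in\mathcal I), \tag{8}$$
where $x^+=\mathrm{col}((x_i^+)_{i\in\mathcal I})$. Every cluster point of such fixed points as $\alpha\to0$ lies in $\Omega^*$. In particular, $\Omega^*\ne\emptyset$.

*Proof:* Write $y,\lambda$ for the stacked components of $\varpi$, and $u^y,u^\lambda$ for those of $u$. Since $\|\lambda^+\|\le\|\lambda\|+c\tau$ on $\mathcal D$, the compact convex set $\mathcal D\cap\{\|\lambda\|\le c\tau/\alpha+\|u^\lambda\|\}$ is invariant. Brouwer's theorem gives a fixed point. Let $\varpi\in\mathcal D$ be any fixed point, and abbreviate $x=x^+$.

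*1) Consensus.* We have $y-y^+=\alpha(u^y-y^+)$, so $\|y-y^+\|\le c\alpha$. Thus $\|y_{ij}-\hat y_{ij}\|\le c\alpha$ for $i\ne j$. The same bound holds for $i=j$, because $\sum_i(y_{ij}-\hat y_{ij})=\mathbf 0$. By (1), $(1-\sigma)\|y_\perp\|\le\|y-\hat y\|\le c\alpha$. Together with $\|y_{jj}-x_j\|\le c\alpha$, this proves the second part of (8).

*2) A basic inequality.* By (5),
$$\xi_i:=\frac{\hat x_i-x_i}{\tau}-F_i(\hat y_i)-\mathrm Dg_i(\hat x_i)^T\hat\lambda_i-\varepsilon\nabla\phi_i(\hat x_i)\in\partial\psi_i(x_i).$$
By step 1, $\|\hat x_i-x_i\|/\tau\le c\varepsilon^2$. Let $\gamma=\mathrm{col}((g_i(\hat x_i))_{i\in\mathcal I})$ and $z\in\Theta$. Take the inner product with $x_i-z_i$ and sum over $i$. Step 1, the convexity of $g_i$ and $\phi_i$, and $\hat\lambda\ge\mathbf 0$ give
$$\langle\xi+F(x),x-z\rangle+\varepsilon(\phi(x)-\phi(z))\le-\langle\hat\lambda,\gamma\rangle+\sum_i\langle\hat\lambda_i,g_i(z_i)\rangle+c\alpha\|\lambda\|+c\varepsilon^2. \tag{9}$$
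The sum on the right is at most $\langle\bar\lambda,g(z)\rangle+c\|\lambda_\perp\|$.

Next let $\nu\in\mathbb R^m_{\ge0}$ and $\boldsymbol\nu=\mathbf 1\otimes\nu$. Since $\lambda=(1-\alpha)\lambda^++\alpha u^\lambda$, convexity of the squared norm, (5) and (1) yield
$$\begin{aligned}\|\lambda-\boldsymbol\nu\|^2&\le\|\lambda^+-\boldsymbol\nu\|^2+\alpha\|u^\lambda-\boldsymbol\nu\|^2\\&\le\|\lambda-\boldsymbol\nu\|^2-(1-\sigma^2)\|\lambda_\perp\|^2+2\tau\langle\hat\lambda-\boldsymbol\nu,\gamma\rangle+c\tau^2+\alpha\|u^\lambda-\boldsymbol\nu\|^2 .\end{aligned}$$
Cancel $\|\lambda-\boldsymbol\nu\|^2$, divide by $2\tau$, and add the result to (9). We use
$$\langle\boldsymbol\nu,\gamma\rangle\ge\langle\nu,g(x)\rangle-c\alpha\|\nu\|,\qquad\|\lambda\|\le\sqrt N\|\bar\lambda\|+\|\lambda_\perp\|,$$
and absorb $c\|\lambda_\perp\|$ by Young's inequality. This gives
$$\begin{aligned}&\langle\xi+F(x),x-z\rangle+\varepsilon(\phi(x)-\phi(z))+\langle\nu,g(x)\rangle-\langle\bar\lambda,g(z)\rangle+\frac{1-\sigma^2}{4\tau}\|\lambda_\perp\|^2\\&\qquad\le c\alpha\|\bar\lambda\|+c\varepsilon^2(1+\|\nu\|^2).\end{aligned}\tag{10}$$

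*3) Boundedness.* Take $z=x^\circ$ and $\nu=\mathbf 0$ in (10). Since $\langle\xi,x-z\rangle\ge\psi(x)-\psi(z)$, the first two terms are bounded below. Also, $-\langle\bar\lambda,g(x^\circ)\rangle\ge\kappa\|\bar\lambda\|$ for some fixed $\kappa>0$. For small $\alpha$ we obtain $\|\bar\lambda\|\le c$ and $\|\lambda_\perp\|^2\le c\tau$, which completes (8).

*4) Cluster points.* By steps 1 and 3, a cluster point has the form $\mathbf 1\otimes\mathrm{col}(x^\infty,\lambda^\infty)$ with $x^\infty\in\Theta$ and $\lambda^\infty\ge\mathbf 0$. Passing to the limit in (10) gives, for all $z\in\Theta$ and $\nu\ge\mathbf 0$,
$$\psi(x^\infty)-\psi(z)+\langle F(x^\infty),x^\infty-z\rangle+\langle\nu,g(x^\infty)\rangle-\langle\lambda^\infty,g(z)\rangle\le0 .$$
As $\nu$ is arbitrary, $g(x^\infty)\le\mathbf 0$. The choice $(z,\nu)=(x^\infty,\mathbf 0)$ gives complementarity, and $\nu=\lambda^\infty$ gives the inclusion in (3). Hence $x^\infty$ is a v-GNE with multiplier $\lambda^\infty$.

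Finally, let $(x^*,\lambda^*)$ be any solution of (3). Monotonicity and the convexity of $g$ give
$$\langle\xi+F(x),x-x^*\rangle\ge-\langle\lambda^*,\mathrm Dg(x^*)(x-x^*)\rangle\ge-\langle\lambda^*,g(x)\rangle .$$
With $(z,\nu)=(x^*,\lambda^*)$, (10) therefore implies $\phi(x)-\phi(x^*)\le c\varepsilon(1+\|\lambda^*\|^2)$. Thus $x^\infty$ solves (4). ■

*Lemma 2:* There is $\alpha_0\in(0,1)$ such that, for $\alpha\le\alpha_0$ and $u\in U$, the map (6) has a unique fixed point $V(\alpha,u)\in\mathcal D$. This point satisfies (8), and
$$\|S_\alpha\varpi-S_\alpha V(\alpha,u)\|\le\big(1-\tfrac\alpha2\big)\|\varpi-V(\alpha,u)\|\quad\text{for all }\varpi\in\mathcal D. \tag{11}$$
Moreover, $\|V(\alpha,u)-V(\alpha,u')\|\le2\|u-u'\|$ for $u,u'\in U$.

*Proof:* Let $\varpi'$ be a fixed point satisfying (8), and let $\varpi\in\mathcal D$. Primes mark quantities computed from $\varpi'$, and $\Delta$ denotes an unprimed quantity minus the primed one. Put
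$$\delta=\|\Delta\varpi\|,\qquad e=\|\Delta\varpi^+-\Delta\hat\varpi\|+\|\Delta\varpi_\perp\| .$$
Write $\hat z_i=\mathrm{col}(\hat x_i,\hat\lambda_i)$ and $z_i^+=\mathrm{col}(x_i^+,\lambda_i^+)$, and define
$$R_i=\mathrm{col}\big(\mathrm Dg_i(\hat x_i)^T\hat\lambda_i+\varepsilon\nabla\phi_i(\hat x_i),\,-g_i(\hat x_i)\big).$$
As a function of $\hat z_i$, this is the saddle operator of a convex–concave function, so $\langle\Delta R_i,\Delta\hat z_i\rangle\ge0$. Since $\hat x_i$, $\hat x_i'$ and $\hat\lambda_i'$ are bounded, $\|\Delta R_i\|\le c\delta$. Consequently,
$$\|\Delta\varpi^+\|\le c\delta,\qquad\langle\Delta R_i,\Delta z_i^+\rangle\ge\langle\Delta R_i,\Delta z_i^+-\Delta\hat z_i\rangle\ge-c\delta e. \tag{12}$$

By (5),
$$(\hat z_i-z_i^+)/\tau-R_i-\mathrm{col}(F_i(\hat y_i),\mathbf 0)\in\partial\psi_i(x_i^+)\times N_{\mathbb R^m_{\ge0}}(\lambda_i^+),$$
while the other blocks of $\varpi^+$ and $\hat\varpi$ coincide. Monotonicity of $\partial\psi+F$ and of the normal cone, with (12), gives
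$$\frac1\tau\langle\Delta\hat\varpi-\Delta\varpi^+,\Delta\varpi^+\rangle\ge-c\delta e+\sum_i\langle\Delta F_i(\hat y_i)-\Delta F_i(x^+),\Delta x_i^+\rangle. \tag{13}$$

To bound the last sum, note that the $j$th block of $\Delta\hat y_i-\Delta x^+$ equals $(\Delta\hat y_{ij}-\Delta\hat y_{jj})+(\Delta\hat x_j-\Delta x_j^+)$. Hence $\|\Delta\hat y_i-\Delta x^+\|\le ce$. Write $\Delta F_i(\hat y_i)=M_i\Delta\hat y_i$ and $\Delta F_i(x^+)=M_i^+\Delta x^+$, where $M_i$ and $M_i^+$ are the averages of $\mathrm DF_i$ over the corresponding segments of $[-b,b]^n$. By Assumption 2 and (8) for $\varpi'$,
$$\|M_i\|\le c,\qquad\|M_i-M_i^+\|\le c(\alpha+e).$$
As $\|\Delta x^+\|\le c\min\{1,\delta\}$, it follows that
$$\|\Delta F_i(\hat y_i)-\Delta F_i(x^+)\|=\|M_i(\Delta\hat y_i-\Delta x^+)+(M_i-M_i^+)\Delta x^+\|\le c(e+\alpha\delta).$$

Substituting in (13), and using (1) and $\alpha\le\tau$, we obtain
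$$\begin{aligned}\|\Delta\varpi^+\|^2&\le\|\Delta\hat\varpi\|^2-\|\Delta\varpi^+-\Delta\hat\varpi\|^2+c\tau\delta(e+\alpha\delta)\\&\le\delta^2-\tfrac{1-\sigma^2}{2}e^2+c\tau\delta e+c\tau^2\delta^2\ \le\ (1+c\tau^2)\delta^2 .\end{aligned}$$
Because $\tau^2=\varepsilon\alpha$, we have $\|\Delta\varpi^+\|\le(1+\alpha/2)\delta$ for small $\alpha$. This proves (11) and uniqueness. Finally, (11) gives
$$\|V(\alpha,u)-V(\alpha,u')\|\le(1-\tfrac\alpha2)\|V(\alpha,u)-V(\alpha,u')\|+\alpha\|u-u'\|,$$
which is the Lipschitz bound. ■

The next lemma gives analyticity of $V$ jointly in a root of $\alpha$ and in the anchor.

*Lemma 3:* Let Assumption 5 hold. For every $u\in U$, the limit $V_0(u)=\lim_{\alpha\to0}V(\alpha,u)$ exists and lies in $\Omega^*$. There are also an integer $p\ge1$ and a Lebesgue null set $E\subset U$ with the following property. For each $u\in U\setminus E$ there exist $\rho\in(0,1]$ with $B(u,\rho)\subset U$, a number $\alpha_1\in(0,\alpha_0]$, and a holomorphic map $\mathcal V(t,v)$ on $\{|t|<\alpha_1^{1/p},\ \|v\|<\rho\}$ such that
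$$\mathcal V(t,v)=V(t^p,u+v)\quad\text{for real }t>0\text{ and real }v,\qquad \mathcal V(0,\mathbf 0)=V_0(u),$$
and, on the whole domain,
$$\|\mathcal V(t,v)-\mathcal V(t,v')\|\le3\|v-v'\|,\qquad\|\mathcal V(t,\mathbf 0)-V_0(u)\|\le\rho. \tag{14}$$

*Proof:* By (8), the graph of $V$ is described by a first-order formula in the data restricted to compact boxes. So $V$ is bounded and globally subanalytic by (S1). The limit exists by (S2), and it lies in $\Omega^*$ by Lemma 1. Set $V(0,u)=V_0(u)$.

For $\alpha,\alpha'\in(0,\alpha_0]$ and $\varpi=V(\alpha,u)$, (11) gives
$$\|V(\alpha',u)-\varpi\|\le\tfrac{2}{\alpha'}\|S_{\alpha'}\varpi+\alpha'u-\varpi\|,$$
and the right side tends to zero as $\alpha'\to\alpha$. Thus $V$ is continuous in $\alpha\in[0,\alpha_0]$ and $2$-Lipschitz in $u$, hence jointly continuous.

Apply (S3), and extend the resulting power series to complex arguments to obtain $\mathcal V$. The matrix $\mathrm D_v\mathcal V(0,\mathbf 0)=\mathrm DV_0(u)$ is real and has norm at most $2$. So $\|\mathrm D_v\mathcal V\|\le3$ on a complex neighborhood of the origin. Choose $\rho$, and then $\alpha_1$, small enough to obtain (14). ■

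### B. Convergence Analysis

We first study the weights (7). They come from Hermite's contour-integral formula with a Blaschke product as the kernel.

*Lemma 4:* Let $Z$ be a vector-valued map holomorphic near the closed unit disc. Then
$$\Big\|\sum_{j=1}^h\beta_jZ(t_j)-Z(0)\Big\|\le2^{-h/a}\max_{|t|=1}\|Z(t)\|,\qquad\sum_{j=1}^h|\beta_j|\le2^{6h}. \tag{15}$$

*Proof:* Let $P(t)=\prod_{l=1}^ht_l(1-t_lt)/(t_l-t)$. Then $P(0)=1$, and $|P(t)|=\prod_lt_l\le2^{-h/a}$ for $|t|=1$. The residue theorem gives
$$\frac1{2\pi\mathrm i}\oint_{|t|=1}Z(t)P(t)\frac{dt}t=Z(0)-\sum_j\beta_jZ(t_j),$$
which proves the first bound.

For the second, write $t_j=\exp(-s_j)$, so that $s_j=a^{-1}\ln(k_j/K)$. Then $0<1-t_lt_j\le s_l+s_j\le2\ln3/a$, and
$$\frac{|l-j|}{3ha}\le|s_l-s_j|\le\ln\tfrac32,\qquad\frac{|t_l-t_j|}{t_l}=|1-\exp(s_l-s_j)|\ge\tfrac23|s_l-s_j| .$$
Each factor of the product in (7) therefore has modulus at most $9h\ln3/|l-j|\le10h/|l-j|$. Hence
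$$\sum_j|\beta_j|\le\sum_{j=1}^h\frac{(10h)^{h-1}}{(j-1)!\,(h-j)!}=\frac{20^{h-1}h^h}{h!}\le(20\mathrm e)^h\le2^{6h}.\qquad■$$

The iterates of Algorithm 1 lag behind the path $V(\alpha_k,u)$, and (15) would amplify this lag exponentially. The key step is to describe the lag, up to an exponentially small error, as an analytic perturbation of the anchor.

*Lemma 5:* Let Assumption 5 hold and let $u\in U\setminus E$. Suppose that $q\ge q_0:=\lceil\mathrm e^2/\alpha_1\rceil$ and that $a$ is a multiple of $p$. For each $h\ge1$ there is a map $Z$, holomorphic near the closed unit disc, such that $Z(0)=V_0(u)$, $\|Z-V_0(u)\|\le2$, and the iterates of Algorithm 1 satisfy
$$\big\|\varpi^k-Z\big((K/k)^{1/a}\big)\big\|\le\big(\|u-V_0(u)\|+3\big)2^{-8h},\qquad2K\le k\le3K. \tag{16}$$

*Proof:* Write $V_0=V_0(u)$ and $L=8h$. Define the half-planes
$$H_j=\{\zeta\in\mathbb C:\mathrm{Re}\,\zeta>-2+j/L\},\qquad0\le j\le L+1 .$$
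The variable $\zeta$ plays the role of $\ln(k/K)$. For $\zeta\in H_0$ we have $|\mathrm e^{-\zeta}|/q<\alpha_1$, so
$$\Phi(\zeta,v)=\mathcal V\big(q^{-1/p}\mathrm e^{-\zeta/p},v\big)$$
is holomorphic on $H_0\times\{\|v\|<\rho\}$.

*1) A difference operator.* Let $\omega(\zeta)=\mathrm{Log}(1+\mathrm e^{-\zeta}/K)$, with the principal logarithm. Since $K\ge400h$, on $H_0$ we have
$$|\omega(\zeta)|\le2|\mathrm e^{-\zeta}|/K\le1/(2L).$$
Define the linear operator
$$(\Lambda G)(\zeta)=q\mathrm e^{\zeta}\big[G(\zeta)-G(\zeta+\omega(\zeta))\big],$$
which annihilates constants.

Suppose that $G$ is holomorphic with $\|G\|\le M$ on $\{\mathrm{Re}\,\zeta>\theta\}$, where $\theta\ge-2$. If $\mathrm{Re}\,\zeta>\theta+1/L$, the segment from $\zeta$ to $\zeta+\omega(\zeta)$ stays at distance more than $1/(2L)$ from the boundary. Cauchy's estimate gives $\|G'\|\le2LM$ on that segment. Thus $\Lambda G$ is holomorphic on $\{\mathrm{Re}\,\zeta>\theta+1/L\}$, and there
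$$\|\Lambda G\|\le\frac{4Lq}{K}M=\frac{32}{200}M\le\frac M6. \tag{17}$$

*2) Construction of the curve.* Set $v_0=\mathbf 0$ and, for $0\le j\le L$,
$$G_j(\zeta)=\Phi(\zeta,v_j(\zeta))\ \text{ on }H_j,\qquad v_{j+1}=\Lambda G_j\ \text{ on }H_{j+1}.$$
We claim that these maps are well defined and holomorphic, and that
$$\|v_{j+1}-v_j\|\le2^{-j}\rho/6\quad\text{on }H_{j+1}. \tag{18}$$
For $j=0$, this follows from $v_1=\Lambda(G_0-V_0)$, (14) and (17). Suppose it holds for all indices below $j$. Then $\|v_j\|\le\rho/3$ on $H_j$, so $G_j$ is well defined. By (14), $\|G_j-G_{j-1}\|\le3\cdot2^{-(j-1)}\rho/6$ on $H_j$. Applying (17) to this difference proves (18). It also follows from (14) that $\|G_j-V_0\|\le2\rho$.

By induction, every $v_j$ and $G_j$ is real on the real axis and has period $2\pi\mathrm ip$. Also by induction, $v_j\to\mathbf 0$ and $G_j\to V_0$ uniformly as $\mathrm{Re}\,\zeta\to+\infty$. Indeed, the first limit implies the second by continuity of $\mathcal V$. The second implies $v_{j+1}\to\mathbf 0$, by (17) applied to $G_j-V_0$ with large $\theta$.

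Since $p$ divides $a$, we can write $G_L(\zeta)=Z(\mathrm e^{-\zeta/a})$ on $H_L=\{\mathrm{Re}\,\zeta>-1\}$. The map $Z$ is holomorphic and bounded on $0<|t|<\mathrm e^{1/a}$. Its singularity at $0$ is removable, with $Z(0)=V_0$.

*3) Tracking.* For $k\ge K$, let $\zeta_k=\ln(k/K)\in H_{L+1}$ and $z^k=G_L(\zeta_k)=Z((K/k)^{1/a})$. We have $\zeta_k+\omega(\zeta_k)=\zeta_{k+1}$ and $q\mathrm e^{\zeta_k}=1/\alpha_k$. Therefore
$$z^k=V\big(\alpha_k,u+v_L(\zeta_k)\big),\qquad z^{k+1}=z^k-\alpha_kv_{L+1}(\zeta_k).$$
The first identity says that $z^k=S_{\alpha_k}z^k+\alpha_k(u+v_L(\zeta_k))$. Combining it with the second gives
$$\varpi^{k+1}-z^{k+1}=S_{\alpha_k}\varpi^k-S_{\alpha_k}z^k+\alpha_k\big(v_{L+1}-v_L\big)(\zeta_k).$$
As $z^k$ is the fixed point for an anchor in $U$, (11) applies. With (18), it yields
$$\|\varpi^{k+1}-z^{k+1}\|\le\big(1-\tfrac{\alpha_k}2\big)\|\varpi^k-z^k\|+\alpha_k2^{-L}\rho/6. \tag{19}$$
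Since $\sum_{l=K}^{2K-1}\alpha_l/2\ge100h\ln2$, we conclude for $2K\le k\le3K$ that
$$\|\varpi^k-z^k\|\le2^{-100h}\big(\|u-V_0\|+2\rho\big)+2^{-8h}\rho/3 .$$
This implies (16). ■

We can now state the convergence rate of Algorithm 1.

**Theorem 1:** Suppose Assumptions 1–5 hold. For Lebesgue almost every $u\in\mathcal U$ there exist $\varpi^*\in\Omega^*$ and positive integers $p,q_0$ with the following property. If $q\ge q_0$ and $a$ is a multiple of $p$, then for every $h\ge1$ the output of Algorithm 1, obtained after $400qh$ rounds, satisfies
$$\|\tilde\varpi-\varpi^*\|\le C\,2^{-h/a},\qquad C=\|\varpi^*\|+\|u-\varpi^*\|+5. \tag{20}$$

*Proof:* Take $u\in U\setminus E$ and $\varpi^*=V_0(u)$, and let $Z$ be given by Lemma 5. By Lemma 4 and (16),
$$\begin{aligned}\|\tilde\varpi-\varpi^*\|&\le\Big\|\sum_j\beta_jZ(t_j)-Z(0)\Big\|+\sum_j|\beta_j|\,\|\varpi^{k_j}-Z(t_j)\|\\&\le(\|\varpi^*\|+2)2^{-h/a}+(\|u-\varpi^*\|+3)2^{-2h}.\end{aligned}$$
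This proves (20). The union of the sets $E$ over all $b$ is null. ■

*Remark 4:* With $a=p$ and $q=q_0$, an accuracy $\eta<1$ is reached in $O(pq_0\log(C/\eta))$ rounds. If each agent draws its anchor independently from a density, the conclusion holds with probability one.

*Remark 5:* Suppose each round is computed with an error of norm at most $\delta$, and the state remains in $\mathcal D$. By (19), (15) and $\alpha_k\ge1/(3q)$, the bound (20) increases by at most $6q2^{6h}\delta$. A working precision of $O(h+\log q)$ digits is therefore enough.

## V. A Parameter-Free Algorithm

The integers $p$ and $q_0$ are unknown in practice, and extrapolation can be harmful when Assumption 5 fails. Algorithm 2 deals with both issues. It tries increasingly conservative parameters and merges the results by local projections. Let
$$\Xi_i=\{\mathrm{col}(y_i,\lambda_i):\ y_{ii}\in\Theta_i,\ \lambda_i\ge\mathbf 0\}.$$

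---
**Algorithm 2** Parameter-Free Optimal v-GNE Seeking

---
**Initialization:** Agent $i$ fixes $u_i$ and reports $\mathrm{proj}_{\Xi_i}(u_i)$.

**For stages** $r=1,2,\dots$:

1: For $s=1,\dots,r$, run Algorithm 1 with $(h,q,a)=(4^{r-s},2^s,s!)$. Call its output $\tilde\varpi^{r,s}$, and put $\rho_{r,s}=s\,2^{-4^{r-s}/s!}$.

2: Starting from $u$, perform $4^r$ rounds (6) with constant $\alpha=2^{-r}$. Call the result $\check\varpi^r$.

3: Agent $i$ starts from $u_i$ and projects successively onto
$$B(\tilde\varpi_i^{r,1},\rho_{r,1}),\ \dots,\ B(\tilde\varpi_i^{r,r},\rho_{r,r}),\quad B(\check\varpi_i^r,1/r),\quad\Xi_i .$$
It reports the resulting point until the next stage ends.

---

Let $\mathbf w^k$ be the stacked report after $k$ communication rounds in total. The following theorem is the main result.

**Theorem 2:** Suppose Assumptions 1–4 hold, and run Algorithm 2.

1) For every $u\in\mathcal U$, $\lim_{k\to\infty}\mathrm{dist}(\mathbf w^k,\Omega^*)=0$.

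2) If Assumption 5 also holds, then for every $u\in\mathcal U$ the sequence $\mathbf w^k$ converges to a point $\varpi^*\in\Omega^*$.

3) If Assumption 5 also holds, then for Lebesgue almost every $u\in\mathcal U$ there are $C'<\infty$ and $\varrho\in(0,1)$, depending on the data, $W$ and $u$, such that
$$\|\mathbf w^k-\varpi^*\|\le C'\varrho^{\,k}\quad\text{for all }k\ge0. \tag{21}$$

*Proof:* Choose $b$ with $u\in U$. For $2^{-r}\le\alpha_0$, (8) and (11) give
$$\|\check\varpi^r-V(2^{-r},u)\|\le c\,(1-2^{-r-1})^{4^r}\le c\exp(-2^{r-1}). \tag{22}$$
Just before the last projection of stage $r$, the stacked point is within $\sqrt N/r$ of $\check\varpi^r$. The last projection does not increase the distance to any point of $\Omega^*$, because $\Omega^*\subset\prod_i\Xi_i$. Statement 1 now follows from (22) and Lemma 1. Statement 2 follows from (22) and Lemma 3, with $\varpi^*=V_0(u)$.

For statement 3, let $u\in U\setminus E$, and take $p,q_0,C$ from Theorem 1. Choose an integer $s_0\ge\max\{p,C\}$ with $2^{s_0}\ge q_0$. For $s_0\le s\le r$, the integer $p$ divides $s!$ and $2^s\ge q_0$. Theorem 1 then gives
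$$\varpi_i^*\in B(\tilde\varpi_i^{r,s},\rho_{r,s}).$$
By Lemma 3, $\|V(2^{-r},u)-\varpi^*\|=O(2^{-r/p})$. Together with (22), this shows that $\varpi_i^*\in B(\check\varpi^r_i,1/r)$ for all large $r$.

Fix such an $r\ge s_0$. After the projection with index $s_0$, the point of agent $i$ lies in a ball of radius $\rho_{r,s_0}$ that contains $\varpi_i^*$. Its error is thus at most $2\rho_{r,s_0}$. Every later projection is onto a closed convex set containing $\varpi_i^*$, so the error cannot increase.

It remains to count rounds. Stage $r$ uses $\sum_{s=1}^r400\cdot4^r2^{-s}+4^r<401\cdot4^r$ of them. If $r$ is the last stage completed by round $k$, then $k<\sum_{l=1}^{r+1}401\cdot4^l<2140\cdot4^r$. Hence, for all large $k$,
$$\|\mathbf w^k-\varpi^*\|\le2\sqrt N\,s_0\,2^{-k/(2140\cdot4^{s_0}s_0!)} .$$
Enlarging the constant to cover the finitely many earlier rounds proves (21). ■

*Remark 6:* Statement 1 is the counterpart of [1, Theorem 1], under weaker assumptions and with less information. Statements 2 and 3 have no counterpart there. The constants in (21) are not uniform over the class of games and can be very poor, so the theorem does not conflict with worst-case lower bounds for first-order methods. The guarantee concerns the reported points, not the intermediate states. We do not know whether the null set of anchors can be removed.

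## VI. Comparison & Limits

The first result shows that the linear rate cannot come from a sharper analysis of the algorithms in [1].

*Proposition 1:* Let $\mathcal T$ be Lipschitz continuous with a closed convex fixed point set, and let $\phi$ be convex with a Lipschitz gradient. Suppose that $\Theta^*=\arg\min_{\mathrm{fix}(\mathcal T)}\phi$ contains a point at which $\nabla\phi\ne\mathbf 0$. If $\mu^{(k)}\ge0$ and $\sum_k\mu^{(k)}=\infty$, then every HSDM sequence
$$\varpi^{k+1}=\mathcal T\varpi^k-\mu^{(k)}\nabla\phi(\mathcal T\varpi^k)$$
satisfies $\sum_k\mathrm{dist}(\varpi^k,\Theta^*)=\infty$.

*Proof:* By [25], $\nabla\phi$ equals a constant vector $d\ne\mathbf 0$ on $\Theta^*$, and $\langle d,\cdot\rangle$ is constant on $\Theta^*$. Let $D_k=\mathrm{dist}(\varpi^k,\Theta^*)$, and let $L_{\mathcal T}$ be a Lipschitz constant of $\mathcal T$. Then $\mathrm{dist}(\mathcal T\varpi^k,\Theta^*)\le L_{\mathcal T}D_k$.

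Suppose that $\sum_kD_k<\infty$. Then $\nabla\phi(\mathcal T\varpi^k)\to d$, so for large $k$
$$\tfrac12\mu^{(k)}\|d\|^2\le\langle d,\mathcal T\varpi^k-\varpi^{k+1}\rangle\le\|d\|\,(L_{\mathcal T}D_k+D_{k+1}).$$
Summing over $k$ contradicts $\sum_k\mu^{(k)}=\infty$. ■

For example, take two agents with $\Theta_i=[-1,1]$, costs $x_i^2/2-x_1x_2$, and $g_i\equiv-1$. Let $\phi(x)=\frac12(x_1-1)^2+\frac12(x_2+1)^2$. The v-GNEs form the diagonal of the square, and the optimal one is $x^*=\mathbf 0$, where $\nabla\phi\ne\mathbf 0$. In both algorithms of [1], the strategy update is here an HSDM iteration on $x$ alone. Hence $\sum_k\|x^k-x^*\|=\infty$ for every admissible choice of step sizes. Algorithm 2 converges R-linearly on this game for almost every anchor.

The second result shows that Assumption 5 cannot simply be dropped from statement 3. Consider one agent with $\Theta=[0,1]$, $f=0$, $g\equiv-1$ and $\phi(x)=x$. Let its cost $\ell$ range over the complete metric space $\mathcal L$ of convex $1$-Lipschitz functions on $[0,1]$, with the uniform distance. Each such function extends to a convex function on $\mathbb R$, so Assumptions 1–4 hold. The optimal v-GNE is the least minimizer $\chi(\ell)$ of $\ell$.

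*Proposition 2:* Consider any method whose $k$th output $x^k:\mathcal L\to\mathbb R$ is continuous for each $k$. For every positive sequence $\eta_k\to0$, some $\ell\in\mathcal L$ satisfies $\sup_k|x^k(\ell)-\chi(\ell)|/\eta_k=\infty$.

*Proof:* Suppose not. Then $x^k\to\chi$ pointwise, and the closed sets
$$\mathcal L_j=\{\ell:\ |x^k(\ell)-x^l(\ell)|\le j(\eta_k+\eta_l)\text{ for all }k,l\},\qquad j\ge1,$$
cover $\mathcal L$. By Baire's theorem, one of them contains an open ball. On this ball $|x^k-\chi|\le j\eta_k$, so $\chi$ is continuous there.

Let $\ell$ be the center of the ball. For small $\delta>0$, the ball contains $\ell'=\max\{\ell,\min\ell+\delta\}$, whose minimizers form an interval $[\chi',\chi'']$ with $\chi'<\chi''$. The functions $x\mapsto(1-s)\ell'(x)-sx$ belong to $\mathcal L$ and tend to $\ell'$ as $s\downarrow0$. All their minimizers are at least $\chi''$. This contradicts the continuity of $\chi$ at $\ell'$. ■

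Proposition 2 applies to HSDM and to Algorithm 2 with a fixed anchor, since proximal maps depend continuously on $\ell$.

## VII. Conclusion

We have given a parameter-free distributed algorithm for optimal v-GNE selection in merely monotone games under partial-decision information. Under Assumptions 1–4 it approaches the optimal set. For subanalytic data it converges to a single optimal v-GNE, and it does so R-linearly for almost every anchor. The proof rests on the joint analyticity of the regularized fixed point in a root of the regularization parameter and in the anchor.

The result is theoretical, and no claim is made about practical speed. Open questions include explicit bounds on $p$ and $q_0$ for structured games, a linear rate for every anchor, and time-varying communication graphs.
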